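\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\setup}{\mathsf{Setup}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\dec}{\mathsf{Dec}}
\newcommand{\eval}{\mathsf{Eval}}
\newcommand{\obf}{\mathcal{O}}
\newcommand{\sk}{\mathit{sk}}
\newcommand{\mk}{\mathit{mk}}

\title{A Short Proof of Strong Hardness of Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kowalczyk, Malkin, Ullman, and Zhandry (TCC'16) proved that, if one-way functions and
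indistinguishability obfuscation exist, then privately answering a fixed family $Q$ of
statistical queries on a dataset $D\in X^n$ can be computationally hard even when one of
$Q$ and $X$ has size $\tilde O(n^7)$. We give a short proof of both cases under the same
assumptions, and lower the exponent from $7$ to $3$. For every polynomial $n=n(\lambda)$,
we obtain hardness for:
\begin{enumerate}
\item a family of $O(n^3)$ queries on a universe of size $2^\lambda$;
\item a family of $2^\lambda$ queries on a universe of size $O(n^3)$.
\end{enumerate}
The proof consists of one second-moment calculation and one lemma, which punctures an
ordinary puncturable pseudorandom function at a single point and permutes its value there.
A transposition gives the first result, and a translation gives the second.
\end{abstract}

\section{Introduction}

A \emph{statistical query} on a dataset $D\in X^n$ asks for the fraction of rows that satisfy
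some predicate on the \emph{data universe} $X$. Differential privacy~\cite{DMNS06} permits
accurate answers to very large families $Q$ of such queries~\cite{BLR13}, and the answers can
be computed in time $\poly(n,|X|,|Q|)$~\cite{DNRRV09,HR10}. This running time is acceptable
only if both sets are small. When both are exponentially large, the connection with traitor
tracing found by Dwork et al.~\cite{DNRRV09}, applied to the scheme of Boneh and
Zhandry~\cite{BZ14}, rules out efficient algorithms under cryptographic assumptions.

Kowalczyk, Malkin, Ullman, and Zhandry~\cite{KMUZ16} settled the two remaining cases.
Assuming one-way functions and indistinguishability obfuscation (iO), they showed that the
problem stays hard when $|Q|=\tilde O(n^7)$, and also when $|X|=\tilde O(n^7)$. Each case has
its own hybrid argument and its own technical core. The first needs a new kind of
twice-puncturable pseudorandom function (PRF), and the second needs a R\'enyi divergence
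estimate for conditioned hash families. In this paper we derive both cases from one symmetry
argument that needs neither tool.

\subsection{Our Results}

Fix any constants $\eps\ge0$, $\alpha<1/2$, and $\gamma>0$. Call a sequence
$\{(X_\lambda,Q_\lambda)\}$ \emph{hard} for datasets of size $n=n(\lambda)$ if its queries can
be evaluated in time $\poly(\lambda)$, but no $\poly(\lambda)$-time
$(\eps,\delta)$-differentially private algorithm answers all of them to within $\pm\alpha$
with probability $1-\beta$, for any $\beta=\beta(\lambda)$ and $\delta=\delta(\lambda)$ with
\[
\beta+n\delta\le1-\gamma .
\]

\begin{theorem}[Few queries]\label{thm:queries}
If one-way functions and iO exist, then for every polynomial $n=n(\lambda)$ there is a hard
sequence with $|X_\lambda|=2^\lambda$ and $|Q_\lambda|=O(n^3)$.
\end{theorem}

\begin{theorem}[Small universe]\label{thm:universe}
If one-way functions and iO exist, then for every polynomial $n=n(\lambda)$ there is a hard
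sequence with $|X_\lambda|=O(n^3)$ and $|Q_\lambda|=2^\lambda$.
\end{theorem}

These are Theorems~1.1 and~1.2 of~\cite{KMUZ16} with a smaller exponent. The allowed parameters
include both settings considered there: $\eps=O(1)$ with $\beta,\delta=o(1/n)$, and $\eps=1$
with $\beta=\delta=1/(2n)$ for $n\ge2$. The hidden constants depend only on $\eps$ and $\gamma$.
With an extra factor of $\log n$, the same proof gives one sequence that is hard for all
constants $\eps,\alpha,\gamma$ at once as $n\to\infty$. Independent noise answers nearly $n^2$
queries efficiently, and we do not close the gap between the exponents $2$ and $3$.

\subsection{Techniques}

We keep the usual outline of a traitor-tracing argument~\cite{CFN94,BSW06,DNRRV09}. The rows of
the dataset are user keys and the queries are ciphertexts. Each ciphertext has a hidden index
$j$, and user $i$ decrypts it to $\ind{i\le j}$. An accurate summary separates index $0$ from
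index $n$, so it separates some $i-1$ from $i$. If the summary is private, it must sometimes do
this even when key $i$ is withheld. As in~\cite{KMUZ16}, we rule this out by bounding the second
moment of the separation, which is an expectation over two ciphertexts.

Our first change is that encryption takes a \emph{nonce} $r\in[m]$ and \emph{outputs} a random
index along with the ciphertext. The second moment then becomes a sum over pairs of nonces. For
distinct nonces, we show that the labels $i-1$ and $i$ can be exchanged undetectably on one
ciphertext, leaving the other alone. The exchange negates the corresponding term, so that term
is negligible. Only the diagonal remains, and it is a $1/m$ fraction of the sum. Our second
change is to build schemes in which the exchange just permutes one value of a PRF $F$.

\paragraph{Short ciphertexts.}
The ciphertext is $r$ itself, and its index is $F(r)$. This representation comes
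from~\cite{KMUZ16}, where one encrypts to a prescribed index by sampling a preimage under $F$.
The PRF must then be punctured at two points that depend on its key. This is the reason for the
input-matching security notion of that paper, and for its analysis of the GGM tree under
conditioning. Here $r$ is fixed in advance, so ordinary puncturing applies. We also give each
user a separate program, which removes the need to authenticate users.

\paragraph{Short keys.}
User $i$ holds $F(i)$, again as in~\cite{KMUZ16}. There the ciphertext is a program that tests a
candidate key and answers wrong keys using a second PRF, and the analysis takes six hybrids and
the divergence estimate. Our program never receives a key. On input $i$ it outputs
$\ind{i\le j}$ masked by the inner product $\langle r,F(i)\rangle$. For distinct nonces, a
translation of $F(i)$ flips one mask and preserves the other.

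\subsection{Related Work}

Ullman~\cite{Ull13} observed that very weak tracing guarantees suffice for lower bounds in
privacy, and proved hardness for $n^{2+o(1)}$ queries that are given as input to the algorithm.
Hardness for a fixed family is known from one-way functions~\cite{KMUW18} and from bilinear
groups~\cite{GKRW18}, but in those results both $X$ and $Q$ have superpolynomial size.
Fingerprinting codes give unconditional lower bounds when rows have about $n^2$
bits~\cite{BUV14}, whereas here $n$ may be an arbitrarily large polynomial in $\lambda$. We know
of no earlier proof of the results of~\cite{KMUZ16} other than the original.

Two further ingredients are borrowed. Comparing the expectation of a score with and without one
row is customary in the fingerprinting literature (see, e.g.,~\cite{BSU17}).
Lemma~\ref{lem:permute} uses the punctured programming method of Sahai and Waters~\cite{SW14},
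and is close to a single step of the input-by-input hybrid of Canetti, Lin, Tessaro, and
Vaikuntanathan~\cite{CLTV15}. The only result we use without proof is that one-way functions
yield puncturable PRFs.

\section{Preliminaries on Differential Privacy}

Two datasets in $X^n$ are \emph{adjacent} if they differ in at most one row. We write $D_{-i}$
for $D$ with row $i$ replaced by a fixed element of $X$.

\begin{definition}[Privacy~\cite{DMNS06}]
A randomized algorithm $A$ is \emph{$(\eps,\delta)$-differentially private} if
$\Prob[A(D)\in T]\le e^\eps\,\Prob[A(D')\in T]+\delta$ for all adjacent $D,D'$ and all sets $T$.
\end{definition}

If $f$ takes values in $[0,w]$, then integrating over the sets $\{f>t\}$ for $0\le t\le w$ gives
\begin{equation}\label{eq:dp}
\E[f(A(D))]\le e^\eps\,\E[f(A(D'))]+\delta w .
\end{equation}

A query $q:X\to\zo$ has value $q(D)=\frac1n\sum_i q(D_i)$. As in~\cite{KMUZ16}, query families
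are indexed by their descriptions, and $A$ outputs an arbitrary \emph{summary} $S$, from which
an evaluator computes answers $\eval(S,q)$. We call $A$ \emph{efficient} if both $A$ and $\eval$
run in time $\poly(\lambda)$.

\begin{definition}[Accuracy]
A summary $S$ is \emph{$\alpha$-accurate} on $D$ if $|\eval(S,q)-q(D)|\le\alpha$ for all
$q\in Q$. An algorithm $A$ is \emph{$(\alpha,\beta)$-accurate} if, for each $D\in X^n$, the
summary $A(D)$ is $\alpha$-accurate on $D$ with probability at least $1-\beta$.
\end{definition}

We write $\ind{\cdot}$ for an indicator, $x^+$ for $\max(x,0)$, and $\approx$ for
indistinguishability by polynomial-size circuits. When distributions depend on parameters such
as a user or a nonce, $\approx$ refers to every sequence of choices. Taking the worst sequence
shows that one negligible function bounds a given distinguisher's advantage for all
choices.\footnote{For uniform $A$, assumptions against uniform adversaries suffice. Each reduction
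below needs only $O(\log\lambda)$ bits of advice, namely $\lambda$ and a constant number of
indices and nonces, and it can sample both of the distributions it must tell apart. So it can
estimate its advantage on each of the polynomially many advice strings and use the best one.}

\section{Traitor-Tracing Schemes with Nonces}

\subsection{Syntax and Correctness}

Let $n$ and $m$ be polynomially bounded in $\lambda$, and let $N$ be the power of two with
$n<N\le2n$. A \emph{scheme} with $n$ users, $m$ nonces, key space $K_\lambda$, and ciphertext
space $C_\lambda$ consists of three polynomial-time algorithms.
\begin{itemize}
\item $\setup(1^\lambda)$ samples a master key $\mk$ and user keys
      $\sk_1,\dots,\sk_n\in K_\lambda$.
\item $\enc(\mk,r)$, for a nonce $r\in[m]=\{1,\dots,m\}$, outputs an index
      $j\in\{0,\dots,N-1\}$ and a ciphertext $c\in C_\lambda$. It may be randomized.
\item $\dec:K_\lambda\times C_\lambda\to\zo$ is deterministic.
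\end{itemize}
We require that $\dec(\sk_i,c)=\ind{i\le j}$ always holds for keys and pairs $(j,c)$ generated
in this way.

\begin{definition}[Spread]
A scheme is \emph{$\rho$-spread} if, for each nonce $r$, the index output by $\enc(\mk,r)$ is
uniform over the coins of $\setup$ and $\enc$ together, and takes no value with probability
greater than $\rho$ once the output of $\setup$ is fixed.
\end{definition}

\subsection{Swap Security}

Let $\tau_i$ be the permutation of the indices that exchanges $i-1$ and $i$ and fixes the rest.
Let $\sk_{-i}$ be the list of all user keys but the $i$-th.

\begin{definition}[Swap security]
A scheme is \emph{swap secure} if, for all $i\in[n]$ and all distinct $r,r'\in[m]$,
\[
(\sk_{-i},\,j,\,c,\,j',\,c')\;\approx\;(\sk_{-i},\,\tau_i(j),\,c,\,j',\,c'),
\]
where the keys come from $\setup$, and $(j,c)\gets\enc(\mk,r)$ and $(j',c')\gets\enc(\mk,r')$
use independent coins.
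\end{definition}

\section{Hardness of Privacy from Swap Security}

\begin{theorem}\label{thm:reduction}
Suppose that a scheme is $\rho$-spread and swap secure, with
\[
m\ge 8e^{2\eps}\gamma^{-2}\rho Nn^2 .
\]
Then the universes $X_\lambda=K_\lambda$ and the query families
$Q_\lambda=\{q_c=\dec(\cdot,c)\}_{c\in C_\lambda}$ form a hard sequence.
\end{theorem}

\begin{proof}
Suppose that $A$ is efficient, $(\eps,\delta)$-differentially private, and
$(\alpha,\beta)$-accurate, with $\beta+n\delta\le1-\gamma$. For a summary $S$ and a user $i$, put
\[
S(c)=\ind{\eval(S,q_c)>1/2},\qquad \sigma_i(j)=\ind{j=i}-\ind{j=i-1}.
\]
Fix an output of $\setup$, let $D=(\sk_1,\dots,\sk_n)$, and define the scores
\[
z_{i,r}(S)=\E_{(j,c)\gets\enc(\mk,r)}[\sigma_i(j)S(c)],\qquad
Z_i(S)=\frac1m\sum_{r=1}^m z_{i,r}(S).
\]
Let $w_i$ be the probability that encryption with a uniform nonce outputs index $i$. Then
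$Z_i(S)\le w_i$ for every $S$, and the average of $w_i$ over $\setup$ is $1/N$.

\medskip\noindent\emph{Accuracy and privacy make the scores large.}
If $S$ is $\alpha$-accurate on $D$, correctness gives $S(c)=0$ when $j=0$ and $S(c)=1$ when
$j=n$. Since $\sum_{i=1}^n\sigma_i(j)=\ind{j=n}-\ind{j=0}$, such a summary has
$\sum_iZ_i(S)=w_n$. Taking expectations over $A$ and applying~\eqref{eq:dp} to each $Z_i^+$,
\[
(1-\beta)w_n\le\sum_{i=1}^n\E\big[Z_i(A(D))^+\big]
\le\sum_{i=1}^n\Big(e^\eps\,\E\big[Z_i(A(D_{-i}))^+\big]+\delta w_i\Big).
\]
From now on expectations also include $\setup$. Averaging the last display gives
\begin{equation}\label{eq:large}
\frac\gamma N\le\frac{1-\beta-n\delta}N\le e^\eps\sum_{i=1}^n\E\big|Z_i(A(D_{-i}))\big| .
\end{equation}

\medskip\noindent\emph{Swap security makes the scores small.}
Fix $i$ and let $S\gets A(D_{-i})$. For $r\ne r'$, take independent encryptions $(j,c)$ and
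$(j',c')$ with these nonces. Given the keys, they are also independent of $S$, so
\[
\E[z_{i,r}(S)\,z_{i,r'}(S)]=\E[\sigma_i(j)\,\sigma_i(j')\,S(c)\,S(c')].
\]
The product on the right lies in $\{-1,0,1\}$ and can be computed efficiently from
$(\sk_{-i},j,c,j',c')$ by running $A$. Replacing $j$ by $\tau_i(j)$ negates the product, yet by
swap security it changes the expectation only negligibly. Hence this expectation is negligible.

For $r=r'$, note that $z_{i,r}(S)$ is a difference of two numbers in $[0,\rho]$, so
$|z_{i,r}(S)|\le\rho$. Also $\E|z_{i,r}(S)|\le\Prob[j\in\{i-1,i\}]=2/N$. Thus
$\E[z_{i,r}(S)^2]\le2\rho/N$, and averaging over all $m^2$ pairs of nonces yields
\begin{equation}\label{eq:small}
\E[Z_i(S)^2]\le\frac{2\rho}{Nm}+\negl(\lambda).
\end{equation}

Finally, \eqref{eq:large}, \eqref{eq:small}, and the inequality $\E|Z|\le\sqrt{\E[Z^2]}$ give
\[
\gamma\le e^\eps n\sqrt{2\rho N/m}+\negl(\lambda)\le\gamma/2+\negl(\lambda),
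\]
which is false for all sufficiently large $\lambda$.
\end{proof}

\section{Cryptographic Tools}

We run both primitives below with a security parameter $\kappa=\lambda^{\Omega(1)}$, chosen in
Section~\ref{sec:io}. Polynomial security in $\kappa$ is then polynomial security in $\lambda$.

\subsection{Puncturable Pseudorandom Functions}

A \emph{puncturable PRF} is a keyed function $F:[M]\to\zo^\ell$ that can be sampled and evaluated
in time $\poly(\kappa)$, with the following property. From the key and a point $x^*$, one can
compute in time $\poly(\kappa)$ a \emph{punctured key} $F^*$ that evaluates $F$ at every
$x\ne x^*$, and for each fixed $x^*$,
\begin{equation}\label{eq:prf}
(F^*,F(x^*))\approx(F^*,U),
\end{equation}
where $U$ is an independent uniform element of $\zo^\ell$. If one-way functions exist, the GGM
construction provides such a function whenever
$\log_2M,\ell\le\kappa$~\cite{GGM86,BW13,KPTZ13,BGI14}. We may assume that each single value
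$F(x)$ is exactly uniform: XOR all outputs with one random string, stored in both keys.

\subsection{Indistinguishability Obfuscation}\label{sec:io}

An \emph{indistinguishability obfuscator}~\cite{BGIRSVY01,GGHRSW13} is a randomized
polynomial-time algorithm $\obf$ that maps each circuit to a circuit computing the same function.
Whenever $(C_0,C_1,\mathit{aux})$ is efficiently sampled and $C_0,C_1$ have the same size and
compute the same function, it satisfies
$(\mathit{aux},\obf(C_0))\approx(\mathit{aux},\obf(C_1))$.

A \emph{rule} is a circuit $g:[M]\times\zo^\ell\to\zo$ of size at most $\kappa$. We write
$\obf[g,F]$ for a fresh obfuscation of
\[
x\mapsto g(x,F(x)).
\]
Before obfuscation, these circuits and the circuits $C_k$ in the next proof are all padded to one
size $\poly(\kappa)$. The results have at most $\kappa^a$ bits, for a constant $a$ that depends
only on the two primitives. We set $\kappa=\lfloor(\lambda/2)^{1/a}\rfloor$, so each obfuscated
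program fits in $\lambda/2$ bits. In our schemes $M$ and $2^\ell$ are at most $\poly(\lambda)$
and the rules have size $\poly(\log\lambda)$, so all the size restrictions hold for large
$\lambda$.

\subsection{Permuting One Value of the PRF}

\begin{lemma}\label{lem:permute}
Fix $x^*\in[M]$ and an efficiently computable permutation $\pi$ of $\zo^\ell$. Let
$g_1,\dots,g_t$ and $h_1,\dots,h_t$ be polynomially many rules such that, for all $k$ and $y$,
\[
h_k(x^*,y)=g_k(x^*,\pi(y)),\qquad h_k(x,y)=g_k(x,y)\quad\text{for }x\ne x^*.
\]
Let $T=(F(1),\dots,F(M))$, and obtain $T^\pi$ from $T$ by applying $\pi$ to entry $x^*$. Then
\[
\big(T,\obf[g_1,F],\dots,\obf[g_t,F]\big)\approx\big(T^\pi,\obf[h_1,F],\dots,\obf[h_t,F]\big).
\]
\end{lemma}

\begin{proof}
Puncture $F$ at $x^*$. For $y\in\zo^\ell$, let $F_y$ be the circuit that outputs $y$ at $x^*$ and
uses $F^*$ elsewhere. Let $V(y)$ consist of the table of $F_y$ and obfuscations of the circuits
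$C_k(x)=g_k(x,F_y(x))$ for $k\in[t]$. It can be sampled efficiently from $F^*$ and $y$ alone.

For $y=F(x^*)$, the table is $T$ and $C_k$ computes $g_k(x,F(x))$. For $y=\pi(F(x^*))$, the table
is $T^\pi$ and $C_k$ computes $h_k(x,F(x))$. Applying iO to one program at a time, the two sides
of the claim are therefore indistinguishable from $V(F(x^*))$ and $V(\pi(F(x^*)))$, respectively.
By~\eqref{eq:prf}, these are indistinguishable from $V(U)$ and $V(\pi(U))$, which have the same
distribution.
\end{proof}

\section{A Swap-Secure Scheme with Short Ciphertexts}

\subsection{Construction}

Take $M=m$ and $\ell=\log_2N$, and identify $\zo^\ell$ with $\{0,\dots,N-1\}$. For $k\in[n]$,
define the rule $g_k(x,y)=\ind{k\le y}$.

\begin{framed}
\noindent$\setup(1^\lambda)$: sample $F:[m]\to\{0,\dots,N-1\}$. Set $\mk=F$ and
$\sk_k=\obf[g_k,F]$ for $k\in[n]$.

\smallskip\noindent$\enc(\mk,r)$: output the index $j=F(r)$ and the ciphertext $c=r$.

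\smallskip\noindent$\dec(\sk,c)$: evaluate the circuit $\sk$ on $c$. Output $0$ if $\sk$ is
malformed.
\end{framed}

\begin{theorem}\label{thm:shortctext}
If one-way functions and iO exist, then for all polynomially bounded $n,m$ this is a $1$-spread,
swap-secure scheme with $K_\lambda=\zo^\lambda$ and $C_\lambda=[m]$.
\end{theorem}

Since $N\le2n$, Theorem~\ref{thm:reduction} applies with
$m=\lceil16e^{2\eps}\gamma^{-2}\rceil n^3$, and Theorem~\ref{thm:queries} follows.

\subsection{Proof of Correctness and Swap Security}

The keys can be padded to $\lambda$ bits, $\dec(\sk_k,r)=\ind{k\le F(r)}$, and $F(r)$ is uniform.
This gives everything but security.

Fix $i$ and $r\ne r'$. For $k\ne i$ we have $\ind{k\le y}=\ind{k\le\tau_i(y)}$ for every $y$. So
Lemma~\ref{lem:permute} applies with $x^*=r$, $\pi=\tau_i$, and the rules $h_k=g_k$ for $k\ne i$.
Keeping only entries $r$ and $r'$ of the tables, we obtain
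\[
\big(\sk_{-i},F(r),F(r')\big)\approx\big(\sk_{-i},\tau_i(F(r)),F(r')\big).
\]
The ciphertexts are the constants $r$ and $r'$, so this is swap security.\qed

\section{A Swap-Secure Scheme with Short Keys}

\subsection{Construction}

Take $M=n$ and $\ell=\lfloor\log_2m\rfloor+1$. Written in binary, the nonces $1,\dots,m$ are
distinct nonzero vectors in $\mathbb F_2^\ell$. For a nonce $r$ and an index $j$, define the rule
\[
g_{r,j}(x,y)=\langle r,y\rangle\oplus\ind{x\le j}.
\]

\begin{framed}
\noindent$\setup(1^\lambda)$: sample $F:[n]\to\zo^\ell$. Set $\mk=F$ and $\sk_k=(k,F(k))$ for
$k\in[n]$.

\smallskip\noindent$\enc(\mk,r)$: output a uniform $j\in\{0,\dots,N-1\}$ and the ciphertext
$c_{r,j}=(r,\obf[g_{r,j},F])$.

\smallskip\noindent$\dec((k,y),(r,P))$: output $P(k)\oplus\langle r,y\rangle$. Output $0$ if the
ciphertext is malformed.
\end{framed}

\begin{theorem}\label{thm:shortkey}
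If one-way functions and iO exist, then for all polynomially bounded $n,m$ this is a
$(1/N)$-spread, swap-secure scheme with $K_\lambda=[n]\times\zo^\ell$ and
$C_\lambda=\zo^\lambda$.
\end{theorem}

Here Theorem~\ref{thm:reduction} applies with $m=\lceil8e^{2\eps}\gamma^{-2}\rceil n^2$. Since
$|K_\lambda|\le2nm=O(n^3)$, Theorem~\ref{thm:universe} follows.

\subsection{Proof of Correctness and Swap Security}

The ciphertexts can be padded to $\lambda$ bits, the two inner products cancel in decryption, and
$j$ is uniform for every fixed $F$. Again only security remains.

Fix $i$ and $r\ne r'$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent,
so some $v$ has $\langle r,v\rangle=1$ and $\langle r',v\rangle=0$. We claim that, for all fixed
indices $j,j'$,
\begin{equation}\label{eq:swap}
(\sk_{-i},\,j,\,c_{r,j},\,j',\,c_{r',j'})\approx
(\sk_{-i},\,j,\,c_{r,\tau_i(j)},\,j',\,c_{r',j'}).
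\end{equation}
If $j\notin\{i-1,i\}$, the two sides are identical. Otherwise $g_{r,\tau_i(j)}$ agrees with
$g_{r,j}$ when $x\ne i$ and is its complement when $x=i$. By the choice of $v$,
\[
g_{r,\tau_i(j)}(i,y)=g_{r,j}(i,y\oplus v),\qquad g_{r',j'}(i,y)=g_{r',j'}(i,y\oplus v).
\]
So Lemma~\ref{lem:permute} applies with $x^*=i$, $\pi(y)=y\oplus v$,
$(g_1,g_2)=(g_{r,j},g_{r',j'})$, and $(h_1,h_2)=(g_{r,\tau_i(j)},g_{r',j'})$. Deleting entry $i$
from either table leaves $\sk_{-i}$, which proves~\eqref{eq:swap}.

Now average~\eqref{eq:swap} over uniform $j$ and $j'$, and substitute $\tau_i(j)$ for $j$ on the
right. The substitution preserves the distribution and turns that side into
$(\sk_{-i},\tau_i(j),c_{r,j},j',c_{r',j'})$. This is swap security.\qed

\begin{thebibliography}{GGH{$^+$}13}

\bibitem[BGI{$^+$}01]{BGIRSVY01}
B.~Barak, O.~Goldreich, R.~Impagliazzo, S.~Rudich, A.~Sahai, S.~Vadhan, and K.~Yang.
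On the (im)possibility of obfuscating programs. In \emph{CRYPTO}, 2001.

\bibitem[BGI14]{BGI14}
E.~Boyle, S.~Goldwasser, and I.~Ivan.
Functional signatures and pseudorandom functions. In \emph{PKC}, 2014.

\bibitem[BLR13]{BLR13}
A.~Blum, K.~Ligett, and A.~Roth.
A learning theory approach to noninteractive database privacy. \emph{J.~ACM}, 60(2), 2013.

\bibitem[BSU17]{BSU17}
M.~Bun, T.~Steinke, and J.~Ullman.
Make up your mind: The price of online queries in differential privacy. In \emph{SODA}, 2017.

\bibitem[BSW06]{BSW06}
D.~Boneh, A.~Sahai, and B.~Waters.
Fully collusion resistant traitor tracing with short ciphertexts and private keys.
In \emph{EUROCRYPT}, 2006.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[BW13]{BW13}
D.~Boneh and B.~Waters.
Constrained pseudorandom functions and their applications. In \emph{ASIACRYPT}, 2013.

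\bibitem[BZ14]{BZ14}
D.~Boneh and M.~Zhandry.
Multiparty key exchange, efficient traitor tracing, and more from indistinguishability
obfuscation. In \emph{CRYPTO}, 2014.

\bibitem[CFN94]{CFN94}
B.~Chor, A.~Fiat, and M.~Naor. Tracing traitors. In \emph{CRYPTO}, 1994.

\bibitem[CLTV15]{CLTV15}
R.~Canetti, H.~Lin, S.~Tessaro, and V.~Vaikuntanathan.
Obfuscation of probabilistic circuits and applications. In \emph{TCC}, 2015.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem[DNR{$^+$}09]{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan.
On the complexity of differentially private data release: Efficient algorithms and hardness
results. In \emph{STOC}, 2009.

\bibitem[GGH{$^+$}13]{GGHRSW13}
S.~Garg, C.~Gentry, S.~Halevi, M.~Raykova, A.~Sahai, and B.~Waters.
Candidate indistinguishability obfuscation and functional encryption for all circuits.
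In \emph{FOCS}, 2013.

\bibitem[GGM86]{GGM86}
O.~Goldreich, S.~Goldwasser, and S.~Micali.
How to construct random functions. \emph{J.~ACM}, 33(4), 1986.

\bibitem[GKRW18]{GKRW18}
R.~Goyal, V.~Koppula, A.~Russell, and B.~Waters.
Risky traitor tracing and new differential privacy negative results. In \emph{CRYPTO}, 2018.

\bibitem[HR10]{HR10}
M.~Hardt and G.~Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem[KMUW18]{KMUW18}
L.~Kowalczyk, T.~Malkin, J.~Ullman, and D.~Wichs.
Hardness of non-interactive differential privacy from one-way functions. In \emph{CRYPTO}, 2018.

\bibitem[KMUZ16]{KMUZ16}
L.~Kowalczyk, T.~Malkin, J.~Ullman, and M.~Zhandry.
Strong hardness of privacy from weak traitor tracing. In \emph{TCC}, 2016. arXiv:1607.06141.

\bibitem[KPTZ13]{KPTZ13}
A.~Kiayias, S.~Papadopoulos, N.~Triandopoulos, and T.~Zacharias.
Delegatable pseudorandom functions and applications. In \emph{CCS}, 2013.

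\bibitem[SW14]{SW14}
A.~Sahai and B.~Waters.
How to use indistinguishability obfuscation: Deniable encryption, and more. In \emph{STOC}, 2014.

\bibitem[Ull13]{Ull13}
J.~Ullman.
Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. In \emph{STOC}, 2013.

\end{thebibliography}
\end{document}
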